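\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\PoA}{\mathrm{PoA}}

\begin{document}
\title{Short Proofs and a Correction for\\ Dynamic Congestion Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Navigation platforms learn about roads from the same drivers who congest them. For a model with one safe path and $M$ stochastic paths, Li and Duan state a lower bound on the price of anarchy (PoA) of myopic routing, and a main theorem that their CHAR mechanism is incentive compatible with the best possible PoA, below $\frac54$. We give a short proof of a stronger lower bound, $\frac{1}{1-\rho}$ for discount factor $\rho$. We cannot prove the main theorem at full strength, because it is false: with two paths and two users per slot, every informational mechanism can exceed $\frac54$. We prove a restricted replacement, with a different mechanism. Suppose that flow is divisible and that the stochastic paths are exchangeable and, before congestion, no costlier on average than the safe path. Then the mechanism is incentive compatible, and its cost in each slot is within a factor $1+\frac{1}{4M+3}$ of the least cost in that slot's state. If routing also has no effect on later costs, this factor bounds the PoA, and no informational mechanism improves it.
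\end{abstract}

\section{Introduction}
A driver who takes an uncertain road gives later drivers both fresh information and leftover congestion. Li and Duan \cite{LD,LDj} model these two effects on a parallel network. Their Theorem~1 bounds the PoA of myopic routing from below. Their main result, Theorem~2, asserts that a combined hiding and probabilistic recommendation (CHAR) mechanism is incentive compatible, has an explicit PoA below $\frac54$, and is optimal among informational mechanisms. We know of no independent proof or earlier correction of either theorem.

Related models have related bounds. With one user per slot, \cite{SID} obtains $\PoA\ge\frac1{1-\rho}$ from an instance in which myopic users never explore. For non-myopic users and exogenous Markov costs, \cite{UPR} states an optimal PoA of $1+\frac1{4M+3}$. Both constants reappear below, and we claim neither as new.

For one-shot routing, \cite{DKM,TT} reduce congestion by private recommendations, and \cite{VFH} obtains a ratio of $\frac87$ for two affine links in a mediation model. Subsequently, \cite{CAC,ACC} give conditions under which users obey a recommendation of the optimal flow. Our mechanism starts from that recommendation and corrects it when obedience fails.

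A simpler treatment of \cite{LD} meets two issues. The first is how to \emph{compare with the social optimum without solving a dynamic program}. For lower bounds, one explicit policy is enough. The second is \emph{whether information can control costs passed to later users}. In general it cannot, so the main theorem has to be restricted before it can be proved.

Our results are the following.
\begin{itemize}
\item \emph{A short proof of the myopic bound:} Section~\ref{sec:policies} proves and strengthens \cite[Theorem~1]{LD} for every latency function in the model. The proof does not track beliefs.
\item \emph{Counterexamples to the CHAR theorem:} Section~\ref{sec:false} refutes \cite[Theorem~2]{LD}, already for linear latency dynamics. Over general dynamics, no informational mechanism has any finite guarantee.
\item \emph{A sharp restricted replacement:} Section~\ref{sec:new} recovers incentive compatibility, an exact PoA below $\frac54$, and optimality. It assumes divisible flow and a symmetric prior favorable to the stochastic paths. Its long-term bound also assumes that routing does not affect later costs.
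\end{itemize}
The Appendix contains all proofs, which use no result of \cite{LD}.

\section{System Model}
We recall the model of \cite{LD}, first the traffic and then the platform's learning.

\subsection{Dynamic Congestion Model}
In slot $t=1,2,\dots$, a number $N(t)\in\{N_{\min},\dots,N_{\max}\}$ of users arrives, independently of the past, with mean $N$ and $N_{\min}\ge1$. Of these, $n_i(t)$ take path $i\in\{0,\dots,M\}$. The safe path $0$ has latency $\ell_0\ge0$. The latency of a stochastic path $i\ge1$ evolves by
\[
\ell_i(t+1)=f\big(\ell_i(t),n_i(t),\alpha_i(t)\big),
\]
where $f\ge0$ is nondecreasing in each argument. The hazard state $\alpha_i(t)$ is either $\alpha_L\in[0,1)$ or $\alpha_H\ge1$. The \emph{linear} case is $f(\ell,n,\alpha)=\alpha(\ell+n)$.

Users are atomic in \cite{LD}, but its equilibrium formulas allow fractional flows. Theorem~\ref{thm:myopic} and Proposition~\ref{prop:false} below hold under either convention. Theorem~\ref{thm:shift} is for divisible flow.

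\subsection{Distributed Learning Model}
For each $i\ge1$, the platform holds an expected latency $L_i(t)\ge0$ and a belief $x_i(t)$ that the state is $\alpha_H$. If $n>0$ users take the path, they report a hazard with probability $q_H(n)$ or $q_L(n)$, according to the state. Bayes' rule then gives a posterior $x_i'$. An unused path has $x_i'=x_i(t)$. The platform sets $x_i(t+1)=x_i'$ and
\begin{align}
L_i(t+1)={}&x_i'\,f\big(L_i(t),n_i(t),\alpha_H\big)\notag\\
&+(1-x_i')\,f\big(L_i(t),n_i(t),\alpha_L\big).\label{eq:L}
\end{align}

\section{Problem Formulations and the Myopic Bound}\label{sec:policies}
This section defines the two policies and then compares them.

\subsection{Myopic and Socially Optimal Policies}
A user of path $i$ in slot $t$ pays $c_i=a_i+n_i(t)$, with \emph{base costs}
\[
a_0=\ell_0,\qquad a_i=L_i(t)+V\big(n_i(t-1)\big)\quad(i\ge1).
\]
The error cost $V\ge0$ is nonincreasing. We put $n_i(0)=0$, so the first explorers pay $V(0)$, as in the proof of \cite[Theorem~1]{LD}. The immediate and long-term social costs are
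\[
c(\n)=\sum_{i=0}^M n_ic_i,\qquad C=\E\sum_{t\ge1}\rho^{t-1}c(\n(t)),
\]
where $\rho\in(0,1)$. The myopic policy publishes the state and lets users form an equilibrium of the current slot. Its cost is $C^{(m)}$. The least cost over all routing policies is $C^*$.

\subsection{Comparison via PoA Analysis}
As in \cite[Eq.~(13)]{LD}, $\PoA^{(m)}$ is the supremum of $C^{(m)}/C^*$ over $\ell_0$, $V$, the hazard and observation parameters, and the initial latencies, beliefs and arrival number. Theorem~1 of \cite{LD} states
\begin{equation}
\PoA^{(m)}\ge\frac{2(1-\rho^k)}{2-\rho-\rho^k},\label{eq:old1}
\end{equation}
where $k$ is a number of slots computed from the parameters. The right side tends to $2$ as $k\to\infty$ and then $\rho\to1$. The next theorem covers all $k$ at once.

\begin{theorem}\label{thm:myopic}
For every $\rho$, $M$, $f$ and arrival distribution,
\begin{equation}
\PoA^{(m)}\ge1+\frac{\rho N}{(1-\rho)N_{\min}}\ge\frac1{1-\rho}.\label{eq:new1}
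\end{equation}
In particular, \eqref{eq:old1} holds for every $k\ge0$, and $\PoA^{(m)}>2$ whenever $\rho>\frac12$.
\end{theorem}

The idea of keeping myopic users on the safe path forever comes from \cite{SID,LD}. There it requires tuning the hazard belief so that expected latency stays constant, and \cite{LD} must then estimate how fast congestion returns after exploration. We instead make $V(0)$ large. It acts as an entry fee that myopic users refuse and the planner pays once, and both steps disappear.

\section{Informational Mechanisms and Their Limits}
An informational mechanism sends messages to users, each of whom then minimizes his own expected cost. Its PoA is defined as above, with its cost in place of $C^{(m)}$. Theorem~2 of \cite{LD} asserts that CHAR is Bayesian incentive compatible (BIC), that its PoA equals
\begin{equation}
1+\frac{1}{2(M+1)\Big(1+\frac MN V\big(\frac{N(2M+1)}{2M(M+1)}\big)\Big)},\label{eq:old2}
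\end{equation}
and that this value is below $\frac54$ and optimal. We first refute this and then give a replacement.

\subsection{Counterexamples to the CHAR Theorem}\label{sec:false}
The details of CHAR are not needed, because no message can make a user take a strictly dominated path.

\begin{proposition}\label{prop:false}
Let $M=1$, $N(t)\equiv N$ and $V\le\frac12$. There are instances of the following two kinds in which path $1$ is strictly cheaper than path $0$ in every reachable state and under every flow. In each, all informational mechanisms therefore have the same cost $C$.
\begin{itemize}
\item[(a)] With linear $f$, $N=2$ and $\rho=0.999$, one has $C/C^*>\frac{80}{63}>\frac54$.
\item[(b)] For each $N\ge2$, with a suitable strictly increasing $f$, one has $C/C^*\ge\rho N/2$ for all $\rho$, hazard parameters, observation probabilities and beliefs.
\end{itemize}
\end{proposition}

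Both are versions of Pigou's example (see \cite{RT}) with delayed congestion. They do not rely on reluctance to explore, so the assumption in \cite{LD,LDj} that uninformed users are willing to try stochastic paths does not exclude them. On these instances CHAR either violates BIC or exceeds \eqref{eq:old2}.

The proof in \cite{LD} obtains its optimal flow, Eq.~(31), by minimizing the immediate cost. This omits the effect of flow on later latencies, which Proposition~\ref{prop:false} exploits. Separately, its Eq.~(32) drops the term $\sum_i n_i^2$ from $c(\n)$, which changes the constant.

\subsection{New Mechanism Design and Analysis}\label{sec:new}
Let flow be divisible, and fix a slot. Expectations refer to the users' common prior for that slot and to the platform's randomization. The platform may draw a flow $\n$, assign users at random according to $\n$, and tell each only his own path. This is BIC exactly when the standard obedience conditions \cite{BM,ACC} hold:
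\begin{equation}
\E\big[n_i(c_i-c_j)\big]\le0\qquad\text{for all }i,j.\label{eq:bic}
\end{equation}
Any equilibrium of any informational mechanism also satisfies \eqref{eq:bic}, by averaging the best-response conditions of the users who choose $i$.

We use two assumptions.
\begin{itemize}
\item[(A)] In each slot, $(a_1,\dots,a_M)$ is exchangeable and independent of $N(t)$, and $\E[a_i]\le\ell_0$.
\item[(B)] The base costs form a process that routing does not affect.
\end{itemize}
Assumption (A) allows the realized base costs to differ between paths and to be arbitrarily large. Assumption (B) justifies the comparison of immediate costs made in \cite{LD}. It is a real restriction, as it removes both leftover congestion and the value of exploration.

Write $z^+=\max\{z,0\}$. For a flow $\n$, define
\[
g(\n)=c_0-\frac1M\sum_{i=1}^Mc_i,\qquad B(\n)=Mn_0\,g(\n).
\]
Thus $g$ is what a safe-path user would save by moving to a random stochastic path.

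\begin{definition}[\textbf{Shift mechanism}]\label{def:shift}
In each slot, the platform first computes the unique flow $\n^\circ$ of total $N(t)$ that minimizes the immediate cost. It forms $\tilde\n$ from $\n^\circ$ by moving
\[
\varepsilon=\min\Big\{n_0^\circ,\ \frac{M}{M+1}\,g(\n^\circ)^+\Big\}
\]
users off path $0$, with $\varepsilon/M$ going to each stochastic path. It then privately chooses $\tilde\n$ with probability
\[
\theta=\frac{(\E[B(\n^\circ)])^+}{\E[B(\n^\circ)^+]}\in[0,1]\qquad(0/0=0),
\]
and $\n^\circ$ otherwise. It assigns users at random according to the chosen flow and tells each only his own path.
\end{definition}

The shift continues until the safe path is empty or its users have nothing to gain. The probability $\theta$ applies it just often enough to make them obey.

\begin{theorem}\label{thm:shift}
Let flow be divisible. Put $v=V(N_{\max})$ and
\begin{equation}
R=1+\frac1{4(M+1)\big(1+\frac{Mv}{N_{\max}}\big)-1},\label{eq:R}
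\end{equation}
so that $R\le1+\frac1{4M+3}\le\frac87$.
\begin{itemize}
\item[(i)] Under (A), the shift mechanism is BIC.
\item[(ii)] In every state its flow satisfies $c(\n)\le R\,c(\n^\circ)$. Under (B), its long-term cost is therefore at most $R\,C^*$.
\item[(iii)] For every $M$, $N_{\max}$, $v$ and $\rho$, some instance satisfying (A) and (B) forces every informational mechanism to cost at least $R\,C^*$.
\end{itemize}
Hence, over instances with these parameters that satisfy (A) and (B), the mechanism has PoA exactly $R$, which is optimal.
\end{theorem}

Part (i) and the bound for each slot do not need (B). For constant arrivals and constant $V$, the value $R$ is strictly smaller than \eqref{eq:old2}, so \eqref{eq:old2} is not the optimal value in this restricted setting either.

The instances of Proposition~\ref{prop:false} satisfy (A), so (B) cannot be dropped from the long-term bound. Three other restrictions are also needed.

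\begin{proposition}\label{prop:needed}
Keep (B), but drop any one of divisibility, exchangeability, or $\E[a_i]\le\ell_0$. Then on some instance every informational mechanism costs more than $\frac54C^*$.
\end{proposition}

\appendix

\subsection{Proof of Theorem \ref{thm:myopic}}
Take $N(1)=N_{\min}$, $K=\ell_0+N_{\max}+1$ and $V(n)=K/(1+Kn)$. Then $V(0)=K$, and $V(n)<1$ for $n\ge1$. Fix all other parameters arbitrarily.

A stochastic path that was empty in the previous slot costs at least $K$, while path $0$ costs at most $K-1$. By induction, myopic users never leave path $0$, so
\[
C^{(m)}\ge\ell_0\Big(N_{\min}+\frac{\rho N}{1-\rho}\Big).
\]
A planner can send everyone to path $1$ for $T$ slots and to path $0$ afterwards. By \eqref{eq:L}, $L_1(t+1)\le f(L_1(t),N_{\max},\alpha_H)$, so $L_1(1),\dots,L_1(T)$ are bounded independently of $\ell_0$. As $\ell_0\to\infty$ with $T$ fixed, users in slots $2,\dots,T$ thus pay $O(1)$, and all others pay $\ell_0+O(1)$. Hence
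\[
C^*\le\ell_0\Big(N_{\min}+\frac{\rho^TN}{1-\rho}\Big)+O(1).
\]
Letting $\ell_0\to\infty$ and then $T\to\infty$ gives \eqref{eq:new1}. For $k\ge0$, the right side of \eqref{eq:old1} is at most $\frac2{2-\rho}<\frac1{1-\rho}$. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:false}}
\subsubsection{Linear Dynamics}
Take $\ell_0=41$, $L_1(1)=38$ and $\alpha_L=0.95$. Let the hazard state be known to be low, so that $x_1(t)\equiv0$. Then $L_1(t+1)=0.95(L_1(t)+n_1(t))\le38$ under any routing. Path $1$ costs at most $40.5<\ell_0$, so both users always take it. Its latency stays at $38$, and $(1-\rho)C\ge80$.

Sending one user to each path gives $L_1(t)=19+19(0.95)^{t-1}$. The cost of slot $t$ is then at most $42+L_1(t)+1.5$. Therefore
\[
(1-\rho)C^*\le62.5+\frac{19(1-\rho)}{1-0.95\rho}<63.
\]

\subsubsection{General Dynamics}
Take $K=2N^2$, $\ell_0=K+N+2$, $L_1(1)=0$ and
\[
f(\ell,n,\alpha)=K(n-N+1)^++\tanh(\ell+n+\alpha).
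\]
Under any routing $L_1(t)<K+1$, so $c_1<\ell_0$ and everyone takes path $1$. From slot $2$ on, each user pays at least $K$, so $(1-\rho)C\ge\rho NK$.

Sending one user to path $0$ in every slot keeps $L_1(t)<1$. Each slot then costs at most $(K+N+3)+(N-1)(N+1)\le2K$, so $(1-\rho)C^*\le2K$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:shift}}
Fix a slot and put $D=N(t)$. The marginal social cost of path $i$ is $a_i+2n_i=c_i+n_i=2c_i-a_i$. At $\n^\circ$, no transfer out of a used path lowers the cost, so
\begin{equation}
n_i>0\ \Longrightarrow\ c_i+n_i\le c_j+n_j\quad\text{for all }j.\label{eq:kkt}
\end{equation}
In particular, at $\n^\circ$ busier paths are cheaper:
\begin{equation}
n_i>n_j\ \Longrightarrow\ c_i<c_j\text{ and }a_i<a_j.\label{eq:order}
\end{equation}
We also use Chebyshev's sum inequality: if two sequences of length $m$ satisfy $(p_i-p_j)(r_i-r_j)\ge0$ for all $i,j$, then $\sum p_ir_i\ge\frac1m\sum p_i\sum r_i$.

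\subsubsection{Incentive Compatibility}
The mechanism treats the stochastic paths symmetrically. By (A), relabeling them therefore leaves all expectations unchanged. There are three kinds of deviation.

\emph{Between stochastic paths.} For $i,j\ge1$, \eqref{eq:order} gives
\[
n_i(c_i-c_j)+n_j(c_j-c_i)=(n_i-n_j)(c_i-c_j)\le0
\]
at $\n^\circ$. This also holds at $\tilde\n$, since the shift changes neither factor. The two terms on the left have equal means, so each satisfies \eqref{eq:bic}.

\emph{From the safe path.} If $B(\n^\circ)\le0$, then $\varepsilon=0$. Otherwise $\varepsilon>0$, and the shift lowers $g$ by $\frac{M+1}M\varepsilon$, leaving $g(\tilde\n)\ge0$ and $B(\tilde\n)=0$. In both cases $B(\tilde\n)=B(\n^\circ)-B(\n^\circ)^+$. The choice of $\theta$ now gives, for the recommended flow $\n$ and each $i\ge1$,
\[
M\,\E[n_0(c_0-c_i)]=\E[B(\n)]=\min\{\E[B(\n^\circ)],0\}\le0.
\]

\emph{To the safe path.} By symmetry, we need $\E[A(\n)]\ge0$, where $A(\n)=\sum_{i=1}^Mn_i(c_0-c_i)$.

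If $\theta>0$, then $\E[B(\n)]=0$, so it suffices to show $A\ge B$ at both flows. At $\n^\circ$, \eqref{eq:order} gives
\[
A-B=\sum_{i=1}^M(n_i-n_0)(c_0-c_i)\ge0.
\]
At $\tilde\n\ne\n^\circ$, Chebyshev's inequality over the stochastic paths gives $A\ge(D-\tilde n_0)\,g(\tilde\n)\ge0=B$.

If $\theta=0$, the flow is $\n^\circ$. By \eqref{eq:kkt}, every used path has $2(c_0-c_i)\ge a_0-a_i$. By \eqref{eq:order} and Chebyshev's inequality,
\[
2A\ge\sum_{i=0}^Mn_i(a_0-a_i)\ge\frac D{M+1}\sum_{i=0}^M(a_0-a_i).
\]
The right side has nonnegative mean by (A). This proves (i).

\subsubsection{Upper Bound}
We need only bound $c(\tilde\n)$ when $\varepsilon>0$. Put $y=n_0^\circ$, $g=g(\n^\circ)$ and $\kappa=\frac{M+1}M$, so that $\varepsilon\le y$ and $\kappa\varepsilon\le g$. Let $y+w$ be the mean load of the stochastic paths at $\n^\circ$, and let $\bar a\ge v$ be their mean base cost. Then
\[
D=(M+1)y+Mw,\qquad \ell_0=\bar a+g+w.
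\]
Averaging \eqref{eq:kkt} with $i=0$ over $j\ge1$ gives $w\ge g>0$. Expanding the quadratic cost,
\begin{equation}
c(\tilde\n)-c(\n^\circ)=\varepsilon(w-g)+\kappa\varepsilon^2\le\varepsilon w.\label{eq:loss}
\end{equation}
Let $P=(M+1)\varepsilon+Mw$. Then $0<P\le D\le N_{\max}$, and $P^2\ge4M(M+1)\varepsilon w$ by the AM--GM inequality. Using $\sum_{i\ge1}(n_i^\circ)^2\ge M(y+w)^2$, we get
\begin{align*}
c(\n^\circ)&\ge vD+y(g+w+y)+M(y+w)^2\\
&\ge vD+\varepsilon(\kappa\varepsilon+w+\varepsilon)+M(\varepsilon+w)^2\\
&=vD+P^2/M-\varepsilon w\\
&\ge\frac{P^2}M\Big(1+\frac{Mv}{N_{\max}}\Big)-\varepsilon w
\ \ge\ \frac{\varepsilon w}{R-1}.
\end{align*}
With \eqref{eq:loss}, this gives $c(\tilde\n)\le R\,c(\n^\circ)$. Under (B), choosing $\n^\circ$ in every slot is socially optimal. Summing over slots proves (ii).

\subsubsection{Lower Bound}
We use the boundary instance from the proof in \cite{LD} and keep its congestion terms. Take $N(t)\equiv N=N_{\max}$, $V\equiv v$ and $\ell_0=v+N/M$. Take linear $f$ with $\alpha_L=0$ and $x_i(1)=L_i(1)=0$. Then $a_i\equiv v$ for $i\ge1$, so (A) and (B) hold.

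Every flow has $B(\n)=(M+1)n_0^2$, while \eqref{eq:bic} requires $\E[B(\n)]\le0$. Thus $n_0=0$ almost surely under every mechanism, and each slot costs at least $N(v+N/M)$. A planner who puts $\frac N{2(M+1)}$ users on path $0$ and splits the rest evenly pays
\[
N\Big(v+\frac NM\Big)-\frac{N^2}{4M(M+1)}=\frac{N(v+N/M)}R
\]
per slot. This proves (iii). \hfill$\square$

\subsection{Proof of Proposition \ref{prop:needed}}
Take $f(\ell,n,\alpha)=\ell$, $V\equiv0$ and $N(t)\equiv N$, so that base costs are constant.

For indivisible users, let $M=1$, $N=2$, $a_1=0$ and $\ell_0=1.1$. A user pays at most $2$ on path $1$ and at least $2.1$ on path $0$. Both take path $1$, at total cost $4$. Splitting them costs $3.1$, and $4/3.1>\frac54$.

For divisible flow, give one path base cost $0$ and the other $M$ paths base cost $N$. If the cheap path is path $0$, only $\E[a_i]\le\ell_0$ fails. If it is path $1$, only exchangeability fails. The cheap path costs at most $N$, and any other used path costs more. So \eqref{eq:bic} puts everyone on the cheap path, at cost $N^2$. Moving $\frac N{2(M+1)}$ users to each other path costs $N^2\frac{3M+4}{4(M+1)}$. The ratio exceeds $\frac54$ for $M\ge5$. \hfill$\square$

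\end{document}
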